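# The Minimal Size of Highly Electromagnetically Chiral Perfect Conductors of Prescribed Thickness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how small a connected perfect conductor can be if it is to be highly electromagnetically chiral (em-chiral) and has no features below a given scale $r$. The constraint is an interior and exterior ball condition of radius $r$, with $r$ small compared to the wavelength $\lambda$. The critical diameter is $\lambda^{1/4}r^{3/4}$. For $r\ll a\ll\lambda^{1/4}r^{3/4}$, the supremum of the normalized em-chirality over such objects of diameter at most $a$ is of order $a^3/(\lambda r^2)$, and hence small. For $a\gg\lambda^{1/4}r^{3/4}$ it is $1-O(r/\lambda)$. Both orders are achieved by a single tube of constant radius. Under the same kind of constraint, a highly em-chiral circular helix needs a diameter of order at least $\lambda^{1/2}r^{1/2}$.

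Mathematics subject classifications (MSC2020): 78A45, 78M50, 49Q10

Keywords: Maxwell's equations, electromagnetic chirality, perfect conductor, tubular objects, scaling laws

Short title: Minimal Size of EM-Chiral Perfect Conductors

## 1 Introduction

Em-chirality measures how differently an object scatters fields of the two helicities [3, 8]. After normalization it lies between $0$ and $1$. A building block for a chiral metamaterial should have a value close to $1$ and be much smaller than the wavelength. To be manufactured, it must also avoid very thin parts and very narrow gaps. This paper quantifies the conflict between these requirements.

Our starting point is the work of Arens, Griesmaier, Knöller and Schurr [2]. They show that no perfect conductor attains the value $1$, and they compute free-form tubes with values up to about $0.94$. Their designs use thicker wire than the optimized helix of [8], but are also larger. They raise the question of whether general tubes can outperform helices.

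We answer this question for objects that are small compared to the wavelength, and we bound what any further optimization can achieve there. Let $k=2\pi/\lambda$ be the wave number. If a connected obstacle $D$ satisfies a two-sided ball condition of radius $r$, its normalized em-chirality is at most $Ck|D|^{4/3}r^{-3}$, where $|D|$ is its volume. Conversely, for small $kr$ we construct a tube of radius comparable to $r$ and diameter $O(k^{-1/4}r^{3/4})$ whose normalized em-chirality is $1-O(kr)$. A circular helix subject to the same constraints on radius, clearance and diameter only reaches $O((kr)^{1/2})$. We also find the optimal order of em-chirality below the critical size.

Circular polarization from balanced electric and magnetic dipoles goes back to Wheeler's helical antenna [15]. The corresponding condition for scatterers is discussed in [8, 12], and asymptotically thin tubes are optimized numerically in [1]. Known limits for small objects concern the quality factor [6] or the polarizabilities. Recent results of the latter kind are the energy-conservation bound of Olmos-Trigo [11] and the computational bounds of Jelinek and Capek [10] for a given material and design region. They do not involve a minimal feature size. To our knowledge, no sharp relation between em-chirality, size and thickness was known.

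Several ingredients are classical. Splitting off divergence-free currents is standard at low frequencies [16], and our resonant current is a characteristic mode in the sense of [9]. Tesla used interleaved windings to obtain a large capacitance [14]. Dense arrays of small obstacles are known to act as solid bodies [13]. The exponent $4/3$ also appears in bounds for the crossing number and the writhe of thick knots [4, 5].

Section 2 states the results. Section 3 gives a low-frequency expansion of the far field operator that is uniform in the shape. Section 4 proves the upper bounds, and Section 5 constructs the tubes. Two auxiliary lemmas are proved in the appendix.

## 2 The Scattering Problem for a Thick EM-Chiral Scatterer

An *obstacle* is a bounded connected open set $D\subset\mathbb R^3$ of class $C^{1,1}$ with connected exterior. For $\varphi\in L^2_t(\mathbb S^2)$, consider the incident field
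$$E^i[\varphi](x)=\int_{\mathbb S^2}\varphi(d)\,e^{ikd\cdot x}\,ds(d).$$
The scattered field $E^s$ is the unique radiating solution of $\operatorname{curl}\operatorname{curl}E^s=k^2E^s$ outside $\overline D$ with $\nu\times(E^i+E^s)=0$ on $\partial D$. As in [2], the far field operator $\mathcal F$ is normalized by
$$E^s(x)=\frac{e^{ik|x|}}{4\pi|x|}\Big((\mathcal F\varphi)(\hat x)+O(|x|^{-1})\Big),\qquad \hat x=x/|x|.$$

Set $(\mathcal C\varphi)(d)=i\,d\times\varphi(d)$ and $\mathcal P^\pm=(I\pm\mathcal C)/2$. Write $\mathcal F^{+-}=\mathcal P^+\mathcal F\mathcal P^-$, and similarly for the other signs. The em-chirality measure of [2] and its normalized version are given by
$$\chi_{\rm HS}(\mathcal F)^2=\big(\|\mathcal F^{++}\|_{\rm HS}-\|\mathcal F^{--}\|_{\rm HS}\big)^2+\big(\|\mathcal F^{+-}\|_{\rm HS}-\|\mathcal F^{-+}\|_{\rm HS}\big)^2,$$
$$\mathcal J(D,k)=\chi_{\rm HS}(\mathcal F)/\|\mathcal F\|_{\rm HS}\in[0,1].$$
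The measure $\chi_{\rm HS}$ is Lipschitz continuous in the Hilbert–Schmidt norm. Both $\mathcal J$ and $k\|\mathcal F\|_{\rm HS}$ are invariant under rigid motions and under the scaling $(D,k)\mapsto(tD,k/t)$.

**Definition 1.** An obstacle is *$r$-thick* if it is touched at every boundary point by a ball of radius $r$ contained in $D$ and by one contained in $\mathbb R^3\setminus\overline D$.

A *tube of radius $r$* is the open $r$-neighborhood of a smooth simple arc, its *spine*, whose reach is at least $2r$. This means that every point at distance less than $2r$ from the arc has a unique nearest point on it.

A tube of radius $r$ has hemispherical caps and is $r$-thick. Its normal discs are disjoint. Comparing volumes shows that the length of the spine in any ball of radius $r$ is at most $Cr$.

In the following two theorems, $c$ and $C$ are positive absolute constants.

**Theorem 2.** *Let $D$ be an $r$-thick obstacle of diameter $a$, and let $k>0$.*

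*(a) We have $\mathcal J(D,k)\le C\,k\,|D|^{4/3}r^{-3}$.*

*(b) If $ka^4\le cr^3$, then $\mathcal J(D,k)\le C\,ka^3r^{-2}$.*

*(c) If $D$ is a tube of radius $r$ whose spine is an arc of a circular helix, then $\mathcal J(D,k)\le C\,ka^2r^{-1}$.*

**Theorem 3.** *(a) If $kr\le c$, there is a tube $D$ with radius in $[r,Cr]$, diameter at most $Ck^{-1/4}r^{3/4}$ and spine length at most $Ck^{-3/4}r^{1/4}$ such that*
$$\mathcal J(D,k)\ge1-Ckr\qquad\text{and}\qquad\|\mathcal F\|_{\rm HS}\ge16\pi^2/k .$$

*(b) If $a\ge Cr$ and $ka^4\le cr^3$, there is a tube $D$ with radius in $[r,Cr]$ and diameter at most $a$ such that $\mathcal J(D,k)\ge c\,ka^3r^{-2}$.*

**Remark 4.** (i) Let $\mathcal J^*$ be the supremum of $\mathcal J$ over all $r$-thick obstacles of diameter at most $a$, and let $a_*=k^{-1/4}r^{3/4}$. For $kr\le c$ the theorems give
$$\mathcal J^*\asymp(kr)^{1/4}(a/a_*)^3\quad\text{if }Cr\le a\le ca_*,\qquad\quad\mathcal J^*\ge1-Ckr\quad\text{if }a\ge Ca_* .$$
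Here $\asymp$ means equality up to constant factors. Thus a change of the diameter by a bounded factor takes $\mathcal J^*$ from nearly $0$ to nearly $1$.

(ii) By Theorem 2(a), the volume and the wire length in Theorem 3(a) are also of minimal order. The bound on $\|\mathcal F\|_{\rm HS}$ shows that these tubes scatter strongly despite their size.

## 3 The Far Field Operator at Low Frequencies

Let $\dot H^1\subset L^6(\mathbb R^3)$ be the completion of $C_c^\infty(\mathbb R^3)$ in the norm $\|\nabla w\|=\|\nabla w\|_{L^2(\mathbb R^3)}$. Its dual $\dot H^{-1}$ has norm $\|\cdot\|_{-1}$, and $\langle\cdot,\cdot\rangle$ is the bilinear pairing. We use the same symbols for vector fields. With $\Phi_k(x)=e^{ik|x|}/(4\pi|x|)$, the map $f\mapsto\Phi_0*f$ is an isometry from $\dot H^{-1}$ onto $\dot H^1$.

If $f\in\dot H^{-1}$ is supported in $\overline D$, then $\langle f,w\rangle$ depends only on $w|_D$, since $D$ is Lipschitz. Hence $\langle f,u\rangle$ is defined for $u\in H^1(D)$. We introduce the spaces of neutral charges and of divergence-free currents,
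$$Y=\{\rho\in\dot H^{-1}:\operatorname{supp}\rho\subset\overline D,\ \langle\rho,1\rangle=0\},\qquad X_0=\{J\in\dot H^{-1}:\operatorname{supp}J\subset\overline D,\ \operatorname{div}J=0\}.$$
The space $Y$ is the annihilator of the functions that are constant on $D$. Therefore
$$[u]:=\inf\{\|\nabla w\|:w\in\dot H^1,\ w-u\text{ constant on }D\}=\sup_{0\ne\rho\in Y}\frac{|\langle\rho,u\rangle|}{\|\rho\|_{-1}}.\tag{1}$$

Let $\mathcal A$ be the closed subspace of fields $A\in\dot H^1$ such that $A=\nabla u_A$ in $D$ for some $u_A\in H^2(D)$. Let $\Pi$ be the orthogonal projection onto $\mathcal A$. Define $R:Y\to\dot H^{-1}$ and a length $L$ by
$$\langle R\rho,A\rangle=-\langle\rho,u_{\Pi A}\rangle,\qquad L=\|R\|=\sup\{[u_A]:A\in\mathcal A,\ \|\nabla A\|\le1\}.\tag{2}$$
One may think of $1/L$ as the lowest quasistatic resonance frequency of $D$.

Testing with fields supported outside $\overline D$ and with gradients shows that $\operatorname{supp}R\rho\subset\overline D$ and $\operatorname{div}R\rho=\rho$. Since $R\rho$ annihilates $\mathcal A^\perp$, we have $\Phi_0*R\rho\in\mathcal A$. Extending $u_A$ to a function in $H^2(\mathbb R^3)$ shows that $X_0$ annihilates $\mathcal A$. In particular $X_0\perp RY$.

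We identify a pair $(J_0,\rho)$ in the Hilbert space $X=X_0\oplus Y$ with the current
$$J=J_0+kR\rho,\qquad\operatorname{div}J=k\rho.$$
Every field in $C_c^\infty(D)$ has this form. Define $Z:X\to X$ and $G:X\to L^2_t(\mathbb S^2)$ by
$$(ZJ,J')_X=\langle\overline{\rho'},\Phi_k*\rho\rangle-\langle\overline{J'},\Phi_k*J\rangle,\qquad q\cdot(GJ)(\hat x)=k^{-1}\langle J,q\,e^{-ik\hat x\cdot y}\rangle\quad(q\perp\hat x).$$

**Lemma 5.** *The operator $Z$ is injective, and $Z=\operatorname{Re}Z-\frac{ik^3}{16\pi^2}G^*G$ with $\operatorname{Re}Z=(Z+Z^*)/2$. If $Z$ is invertible, then $\mathcal F=k^2GZ^{-1}G^*$.*

*Proof.* The field $E_J=k^2\Phi_k*J+\nabla\Phi_k*\operatorname{div}J$ belongs to $H_{\rm loc}(\operatorname{curl},\mathbb R^3)$. It is radiating with far field $k^3GJ$, and $\operatorname{curl}\operatorname{curl}E_J-k^2E_J=k^2J$. For $J'\in C_c^\infty(D)$,
$$\int(E^i[\varphi]+E_J)\cdot\overline{J'}\,dx=k(\varphi,GJ')-k^2(ZJ,J')_X .$$
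If $ZJ=k^{-1}G^*\varphi$, the total field therefore vanishes in $D$, and $E_J$ is the scattered field. This proves the factorization. For $\varphi=0$, uniqueness gives $E_J=0$ everywhere, so $J=0$. The formula for $Z-\operatorname{Re}Z$ follows from $\operatorname{Im}\Phi_k(x)=\frac k{16\pi^2}\int_{\mathbb S^2}e^{ikd\cdot x}ds(d)$. ∎

Let $w_0,w_1,w_2,w_3\in\dot H^1$ be harmonic outside $\overline D$ and equal to $1,x_1,x_2,x_3$ in $D$. Then $\mu=-\Delta w_0\ge0$ is the equilibrium measure. Denote its centroid by $\bar x$, and for $i=1,2,3$ put
$$\sigma_i=-\Delta w_i,\qquad\sigma_i^0=\sigma_i-\bar x_i\,\mu,\qquad\alpha=\sum_{i=1}^3\|\nabla w_i\|^2\ge|D|.$$
Since $\langle\sigma_i,1\rangle=\langle\mu,x_i\rangle$, we have $\sigma_i^0\in Y$.

In the rest of this section, $\overline D$ lies in the ball $B_\varrho$ about the origin, and constants depend only on $\varrho$. In particular, $\mu(\mathbb R^3)\le4\pi\varrho$ and $\alpha\le C$.

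**Lemma 6.** *The distributions $\sigma_i$ are measures with $|\sigma_i|\le6\varrho\,\mu$.*

*Proof.* On $\partial B_{2\varrho}$ we have $w_0\le1/2$ and $|x_i-w_i|\le3\varrho$. By the maximum principle, the continuous functions $6\varrho(1-w_0)\pm(x_i-w_i)$ are nonnegative in $B_{2\varrho}$. They vanish on $\overline D$ and are harmonic elsewhere, so they are subharmonic. Their Laplacians are $6\varrho\mu\pm\sigma_i$. ∎

The electric and magnetic dipole moments are the linear maps $p$ and $m$ into $\mathbb C^3$ given by
$$(p\rho)_i=-\langle\rho,x_i\rangle,\qquad(mJ)_i=\tfrac12\langle J,e_i\times x\rangle .$$
Note that $p^*e_i=-\sigma_i^0$. Let $(Pq)(\hat x)=q-(q\cdot\hat x)\hat x$ for $q\in\mathbb C^3$. Then $P^*P=\frac{8\pi}3I$ and $P^*\mathcal CP=0$. Define
$$Z_0=(-I)\oplus(I-k^2R^*R),\qquad G_0J=Pp\rho+\mathcal CPmJ.$$

**Lemma 7.** *On distributions supported in $\overline D$ we have $\|p\|+\|m\|\le C\alpha^{1/2}$. If $k\le1$ and $kL\le2$, then*
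$$\|Z-Z_0\|\le Ck^2,\qquad\|G-G_0\|_{\rm HS}\le Ck\,\alpha^{1/2}.$$

*Proof.* Let $f\in\dot H^{-1}$ be supported in $\overline D$ and let $\phi$ be smooth. Replacing $x_i$ by $w_i$ and inserting a cutoff gives
$$|\langle f,x_i\phi\rangle|\le C\alpha^{1/2}\|\phi\|_{C^1(B_{2\varrho})}\|f\|_{-1}.\tag{3}$$
This bounds $p$ and $m$. Next, $\|J\|_{-1}\le2\|J\|_X$, and
$$q\,e^{-ik\hat x\cdot y}=\nabla(q\cdot y)-\tfrac{ik}2(\hat x\times q)\times y-\tfrac{ik}2\nabla\big((q\cdot y)(\hat x\cdot y)\big)+k^2(\hat x\cdot y)\,\phi(y)\,q,$$
where $\phi$ is uniformly bounded in $C^1(B_{2\varrho})$. Pair this identity with $k^{-1}J$. The first two terms give $q\cdot G_0J$. By (3) and $\operatorname{div}J=k\rho$, the other two are at most $Ck\alpha^{1/2}|q|\|J\|_X$. This bound is uniform in $\hat x$, so it also bounds the Hilbert–Schmidt norm.

Finally, write $\Phi_k=\Phi_0+\frac{ik}{4\pi}+k^2\Theta_k$. The first term produces $Z_0$. The second contributes $O(k^3)$, because $\langle\rho,1\rangle=0$ and $\langle J,e_i\rangle=k(p\rho)_i$. The derivatives of $\Theta_k$ up to order two are $O(1/|x|)$ on bounded sets. After a cutoff, $\Theta_k$ is thus bounded in $W^{2,1}$, and its Fourier transform is $O((1+|\xi|)^{-2})$. So the third term contributes $O(k^2)$. ∎

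For $kL\le1/2$, let $T=(I-k^2R^*R)^{-1}$ and $m_0=m|_{X_0}$. We introduce the real $3\times3$ matrices
$$\mathsf E=pTp^*,\qquad\mathsf M=-m_0m_0^*+k^2mRT(mR)^*,\qquad\mathsf N=mRTp^*=m(I-k^2RR^*)^{-1}Rp^*.\tag{4}$$

**Lemma 8.** *If $k\le c$ and $kL\le1/2$, then*
$$c\operatorname{tr}(pp^*)-Ck\alpha\le k^{-2}\|\mathcal F\|_{\rm HS}\le C\alpha,$$
$$\frac{ck}\alpha\big|\operatorname{tr}\big((\mathsf E+\mathsf M)\mathsf N\big)\big|-Ck\alpha\le k^{-2}\chi_{\rm HS}(\mathcal F)\le Ck\big(\alpha+\alpha^{1/2}\|Rp^*\|\big).$$

*Proof.* Since $\|Z_0^{-1}\|\le4/3$, Lemmas 5 and 7 give $\|k^{-2}\mathcal F-\mathcal F_0\|_{\rm HS}\le Ck\alpha$, where
$$\mathcal F_0=G_0Z_0^{-1}G_0^*=P\mathsf EP^*+\mathcal CP\mathsf MP^*\mathcal C+k\big(\mathcal CP\mathsf NP^*+P\mathsf N^\top P^*\mathcal C\big).$$
The four terms are mutually orthogonal. Moreover $\mathsf E\ge pp^*$, and $|\mathsf E|+|\mathsf M|+k|\mathsf N|\le C\alpha$ in the Frobenius norm. This proves the first assertion.

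The operator $\mathcal F_0$ is self-adjoint, so its two mixed helicity components have equal norms. Each of $\mathcal P^\pm P$ is $\sqrt{4\pi/3}$ times an isometry, whence
$$\|\mathcal F_0^{\pm\pm}\|_{\rm HS}=\tfrac{4\pi}3\big|\mathsf E+\mathsf M\pm k(\mathsf N+\mathsf N^\top)\big|.$$
These two numbers differ by at most $Ck|\mathsf N|\le Ck\alpha^{1/2}\|Rp^*\|$. Their sum is at most $C\alpha$, and their squares differ by $8(4\pi/3)^2k\operatorname{tr}((\mathsf E+\mathsf M)\mathsf N)$. The second assertion follows. ∎

## 4 Upper Bounds for the EM-Chirality Measure

We now estimate $L$ in terms of the geometry. All constants in this section are absolute.

Let $D$ be $r$-thick, and let $D'$ be its $r/2$-neighborhood. The normal $\nu$ is Lipschitz with constant $1/r$. Hence the reflection $y+t\nu(y)\mapsto y-t\nu(y)$, for $y\in\partial D$ and $|t|<r/2$, is locally bi-Lipschitz with an absolute constant. It extends functions from $D$ to $D'$. The $L^2$ and $L^6$ norms of a function and of its gradient each grow by at most a constant factor.

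**Lemma 9.** *Let $D$ be $r$-thick with diameter $a$. For $u\in H^1(D)$ and $A\in\mathcal A$,*
$$[u]\le C\big(\|\nabla u\|_{L^2(D)}+r^{-1}\|u\|_{L^2(D)}\big),\tag{5}$$
$$\operatorname{osc}_Du_A\le C|D|^{5/6}r^{-2}\|\nabla A\|.\tag{6}$$
*Moreover, $a+L\le C|D|^{4/3}r^{-3}$.*

*Proof.* For (5), multiply the reflected function by a cutoff that is supported in $D'$ and has gradient at most $C/r$.

Choose a maximal $r/2$-separated set $y_1,\dots,y_n$ in $\overline D$. The balls $B(y_i,r/4)$ are disjoint, and each contains a ball of radius $r/8$ lying in $D$. Thus $n\le C|D|r^{-3}$. The balls $B_i=B(y_i,r/2)\subset D'$ cover $\overline D$ with bounded overlap. Since $D$ is connected, $a\le nr$. Connectedness and the inequalities of Morrey and Hölder also give
$$\operatorname{osc}_Du_A\le\sum_i\operatorname{osc}_{B_i}u_A\le Cr^{1/2}\sum_i\|\nabla u_A\|_{L^6(B_i)}\le Cr^{1/2}n^{5/6}\|A\|_{L^6}.$$
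This is (6).

Let $u_A$ vanish at some point of $D$. Then (5), (6) and $\|A\|_{L^2(D)}\le|D|^{1/3}\|A\|_{L^6}$ yield $L\le C(|D|^{1/3}+|D|^{4/3}r^{-3})$. The last assertion follows because $|D|\ge r^3$. ∎

For a helix, adjacent turns carry nearly the same value of $u_A$. This leads to a better estimate.

**Lemma 10.** *A tube of radius $r$ and diameter $a$ around an arc of a circular helix satisfies $L\le Ca^2/r$.*

*Proof.* Scale to $a=1$. Let the axis be the $x_3$-axis, and let the spine occupy the heights $[0,H]$. Its horizontal projection is a circle or circular arc of length at most $\pi$, so $|D|\le Cr(H+r)$. If $H\le r$, Lemma 9 gives $L\le Cr^{-1/3}$, which suffices.

If $H>r$, parametrize the spine by height as $z(\tau)$. Its speed $\upsilon=|z'|$ is constant, and $\pi r^2\upsilon H\le|D|$ gives $\upsilon\le C/r$.

Let $A\in\mathcal A$ with $\|\nabla A\|\le1$. Take a cutoff $\zeta$ of unit scale that equals $1$ within distance $2$ of $D$. In the cylindrical radius $s$,
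$$s\,|\zeta A|^2(s)\le\int_s^\infty\big|\partial_t|\zeta A|^2\big|\,t\,dt .$$
So the integral of $|\zeta A|^2$ over any cylinder about the axis is at most $C$. Since $D$ lies in a cylindrical shell of width $2r$, we get $\|A\|_{L^2(D)}^2\le Cr$.

Let $g(\tau)$ be the mean of $u_A$ over $B(z(\tau),r)$, with $u_A$ normalized so that $g(0)=0$. A given point lies in these balls for a set of parameters of measure at most $Cr/\upsilon$. Therefore
$$\int_0^H|g'|^2d\tau\le C\upsilon^2r^{-3}\,\frac r\upsilon\,\|A\|^2_{L^2(D)}\le Cr^{-2}.$$
Extend $g$ by constants and set $w(x)=\zeta(x)g(x_3)$. Then $\|\nabla w\|\le C/r$. On $B=B(z(\tau),3r/2)\subset D'$, the Poincaré inequalities in three dimensions and in one dimension give
$$\|u_A-g(\tau)\|_{L^2(B)}\le Cr\|\nabla u_A\|_{L^2(B)},\qquad\|w-g(\tau)\|_{L^2(B)}\le Cr\|\nabla w\|_{L^2(2B)}.$$
We can cover $D$ by such balls with bounded overlap, so $\|u_A-w\|_{L^2(D)}\le C$. By (5), $[u_A]\le[u_A-w]+\|\nabla w\|\le C/r$. ∎

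*Proof of Theorem 2.* Scale to $a=1$ and move $\bar x$ to the origin. Then $\overline D\subset B_2$, $\sigma_i^0=\sigma_i$ and $\operatorname{tr}(pp^*)=\alpha$. If $k\le c$ and $kL\le1/2$, Lemma 8 gives
$$\mathcal J\le Ck\big(1+\alpha^{-1/2}\|Rp^*\|\big)\le Ck(1+L).\tag{7}$$
For all other $k$, the bound $\mathcal J\le Ck(1+L)$ follows from $\mathcal J\le1$. Parts (a) and (c) now follow from Lemmas 9 and 10.

Under the hypothesis of (b), Lemma 9 shows that the first inequality in (7) applies. By (2), (6) and Lemma 6, we have $\|Rp^*\|\le C|D|^{5/6}r^{-2}$. Since $\alpha\ge|D|$ and $|D|\le1$, we obtain $\mathcal J\le Ckr^{-2}$. ∎

## 5 Tubes of Optimal Size

The spine will consist of a coil between two densely folded arms. The arms interlace in a slab and form a capacitor there. A small deformation of the coil adjusts the magnetic dipole moment.

Fix a large integer $\Lambda$, and let $h=1/n$ with $n$ even. Set
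$$K=(-1,1)^3,\qquad Q=(2,2+2\Lambda)\times(-\Lambda,\Lambda)^2.$$
A *serpentine* is a lattice path that visits all lattice points of a box, row by row and layer by layer. Consecutive rows are adjacent and are traversed in opposite directions. We concatenate five paths.

1. The *first arm* is a serpentine through the points of $2h\mathbb Z^3$ in $\overline Q\cap\{x_3\le1\}$. It ends at $(2,-\Lambda,1)$.
2. The *first link* continues in straight segments through $(\frac32,-\Lambda,1)$, $(\frac32,-\Lambda,-1)$ and $(\frac32,1,-1)$ to $(1,1,-1)$.
3. The *coil* visits the points of $h\mathbb Z^3$ in $[-1,1]^2\times[-1,1)$, one horizontal layer after another. In each layer it follows a square spiral, alternately from the corner $(1,1)$ to the center and back. It turns clockwise for $x_3<0$ and counterclockwise for $x_3\ge0$. It ends at $(1,1,1-h)$.
4. The *second link* continues through $(\frac32,1,1-h)$, $(\frac32,\Lambda-h,1-h)$ and $(\frac32,\Lambda-h,h-1)$ to $(2+h,\Lambda-h,h-1)$.
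5. The *second arm* starts there. It is a serpentine through the points of $2h\mathbb Z^3+(h,h,h)$ in $Q\cap\{x_3>-1\}$.

On the first arm at least two coordinates lie in $2h\mathbb Z$. On the second arm and the segment leading to it, at least two lie in $h+2h\mathbb Z$. Hence the whole path is self-avoiding in $h\mathbb Z^3$. Its length is $O(h^{-2})$.

Round each corner within distance $h/4$, using a scaled copy of one fixed smooth arc. Only finitely many local configurations occur. The resulting arc $\Gamma_h$ therefore has reach at least a fixed multiple of $h$.

The averaged direction of the coil is the divergence-free field
$$j(x)=\mathbf 1_K(x)\operatorname{sgn}(x_3)\;e_3\times\nabla\max(|x_1|,|x_2|).$$
By symmetry, $mj=0$. Since $j$ equals $e_1$ on an open set and $e_2$ on another, there are real fields $\xi_i\in C_c^\infty(K)$ with $\int\xi_i\times j\,dx=e_i$ for $i=1,2,3$. For small $\theta\in\mathbb R^3$ define
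$$\Psi_\theta(x)=x+\sum_i\theta_i\xi_i(x),\qquad\langle j^t_\theta,A\rangle=\int_{\{x_3<t\}}A(\Psi_\theta(x))\cdot\Psi_\theta'(x)j(x)\,dx,\qquad j_\theta=j_\theta^1 .$$
Integration by parts gives $mj_\theta=\theta+O(|\theta|^2)$. We fix $\theta_0>0$ such that, for $|\theta|\le\theta_0$, we have $|\Psi_\theta'-I|\le1/2$ and
$$|mj_\theta-\theta|\le\theta_0/2,\qquad\|j_\theta\|_{-1}\ge c_0,\qquad\|j^t_\theta\|_{-1}+|mj_\theta^t|\le C_0\quad\text{for all }t.\tag{8}$$
Here $c_0$ and $C_0$ are absolute constants.

A diffeomorphism that is bounded in $C^2$ together with its inverse maps sets of reach at least $t\le1$ to sets of reach at least a fixed multiple of $t$ [7, Thm. 4.19]. Thus, for small $\eta>0$, the spine $\Gamma=\Psi_\theta(\Gamma_h)$ defines a tube $D=D_{h,\theta}$ of radius $\eta h$. Its closure lies in $B_{4\Lambda}$.

We will choose $\Lambda$ large, then $\eta$ small, and finally let $h\to0$. Constants $C_\Lambda$ depend only on $\Lambda$, while $c$, $C$ and $O(\cdot)$ may depend on $\Lambda$ and $\eta$. The symbol $o(1)$ refers to $h\to0$. All estimates are uniform in $|\theta|\le\theta_0$.

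The first lemma says that the wire hardly screens magnetic fields. It is proved in the appendix.

**Lemma 11.** *If $A\in\dot H^1$ has bounded derivatives up to order two, then $\|\nabla(A-\Pi A)\|\le C_\Lambda\eta\|A\|_{C^2}$. The functional $\hat j_\theta:A\mapsto\langle j_\theta,\Pi A\rangle$ satisfies $\|\hat j_\theta-j_\theta\|_{-1}\le C_\Lambda\eta^{1/2}$.*

Next we compute the voltage induced along the wire. For $z\in\Gamma$, put $t(z)=(\Psi_\theta^{-1}z)_3$ on the coil, $t(z)=-1$ before it and $t(z)=1$ after it.

**Lemma 12.** *Let $A\in\mathcal A$ with $\|\nabla A\|\le1$, and let $g(t)=\langle j^t_\theta,A\rangle$. For a suitable choice of the additive constant in $u_A$,*
$$|h^2u_A(x)-g(t(z))|\le Ch^{2/5}\qquad\text{for all }z\in\Gamma,\ |x-z|\le\eta h.$$

*Proof.* Let a tilde denote averaging over balls of radius $\eta h$, and let $\Gamma(z)$ be the part of $\Gamma$ preceding $z$. For a vector field $V$ set
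$$\mathcal E(V)=h^2\int_{\Gamma(z)}\widetilde V\cdot dx-\langle j_\theta^{t(z)},V\rangle .$$
This functional has a density that is bounded by $C$ and supported in $B_{4\Lambda}$. Hence $|\mathcal E(V)|\le C\|V\|_{L^2}$.

We also have $|\mathcal E(V)|\le Ch\|V\|_{C^1}$. To see this, let $\|V\|_{C^1}\le1$. Dropping the tilde costs $O(h)$, and pulling back by $\Psi_\theta$ reduces the claim to $\theta=0$. Consecutive rows of an arm cancel up to $O(h)$, and there are $O(h^{-2})$ rows. So the arms contribute $O(h^{-1})$ to the line integral. The same bound holds for the links, the $O(h^{-2})$ rounded corners and one incomplete layer of the coil.

In the complete layers, the edge leaving a lattice point $y$ is $hj(y)$, except at $O(h^{-2})$ points near the discontinuities of $j$. After multiplication by $h^2$, these layers give a Riemann sum for $\langle j_0^{t(z)},V\rangle$ with error $O(h)$. This proves the claim.

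A mollification $A_\kappa$ at scale $\kappa\le1$ satisfies $\|A-A_\kappa\|_{L^2}\le C\kappa$ and $\|A_\kappa\|_{C^1}\le C\kappa^{-3/2}$. Taking $\kappa=h^{2/5}$ gives $|\mathcal E(A)|\le Ch^{2/5}$.

Normalize $\widetilde u_A$ to vanish at the start of $\Gamma$. Then $\int_{\Gamma(z)}\widetilde A\cdot dx=\widetilde u_A(z)$. Finally, Morrey's inequality gives $|u_A(x)-\widetilde u_A(z)|\le Ch^{1/2}$. ∎

**Lemma 13.** *For small $\eta$ and $h$, we have $L\asymp h^{-3}$. The number $L^2$ is a simple eigenvalue of $R^*R$, and the rest of the spectrum lies in $[0,L^2/4]$. There is a real unit eigenvector $\rho_*$ such that $J_*=L^{-1}R\rho_*$ satisfies*
$$\Big\|J_*-\frac{j_\theta}{\|j_\theta\|_{-1}}\Big\|_{-1}\le C_\Lambda\eta^{1/2}+o(1).\tag{9}$$

*Proof.* Define $\psi$ on $\Gamma$ to be $0$ up to the end of the coil, $1$ on the second arm, and affine in arclength on the second link. Extend it to $D$ by nearest point projection. Its gradient is bounded, so $[\psi]\le C/h$ by (5).

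The arms interlace in $Q\cap\{|x_3|<1\}$. Therefore every competitor $w$ in the definition (1) of $[\psi]$ satisfies $w(x+(h,h,h))-w(x)=1$ on a set of measure at least $c$. The $L^2$ norm of this difference is at most $\sqrt3\,h\|\nabla w\|$. Hence $[\psi]\asymp h^{-1}$.

Let $A$ and $g$ be as in Lemma 12. Then $\|g'\|_{L^2}\le C\|A\|_{L^2(K)}\le C$, so $g$ is bounded and Hölder continuous with exponent $1/2$. Choose a fixed cutoff $\zeta$ equal to $1$ near $\overline K$ and to $0$ near $\overline Q$. The function $w(x)=\zeta(x)g((\Psi_\theta^{-1}x)_3)$ satisfies $\|\nabla w\|\le C$.

Consider $f=h^2u_A-w-g(1)\psi$. By Lemma 12, it is $O(h^{2/5})$ around the arms and the coil. It is bounded around the links, which occupy a volume $O(h^2)$. Also $\|\nabla f\|_{L^2(D)}\le C$. By (5),
$$\big[h^2u_A-\langle j_\theta,A\rangle\psi\big]\le[f]+\|\nabla w\|\le Ch^{-3/5}.$$
In view of (1) and (2), this means
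$$\|R-R_1\|\le Ch^{-13/5},\qquad\text{where}\quad R_1\rho=-h^{-2}\langle\rho,\psi\rangle\,\hat j_\theta .$$
The operator $R_1$ has rank one. By (8) and Lemma 11, its norm $h^{-2}[\psi]\,\|\hat j_\theta\|_{-1}$ is of order $h^{-3}$. So $R$ is a perturbation of $R_1$ of relative size $O(h^{2/5})$, which gives the spectral assertions. It also gives $J_*=\hat j_\theta/\|\hat j_\theta\|_{-1}+O(h^{2/5})$ for one choice of the sign of $\rho_*$. Now (9) follows from Lemma 11. ∎

The arms approximate a solid cube whose upper and lower parts are at different potentials. The next lemma, proved in the appendix, computes the resulting electric dipole moment.

**Lemma 14.** *There are numbers $b\ge\Lambda^2$, $\gamma\ge\Lambda^3$, $\varepsilon_\Lambda>0$ and a symmetric matrix $\mathsf E_\Lambda$, all depending only on $\Lambda$, with the following properties.*

*(a) We have $pp^*=\mathsf E_\Lambda+o(1)$ and $\mathsf E_\Lambda e_3=\gamma e_3$. The ratio $|\mathsf E_\Lambda|/\Lambda^3$ is bounded by an absolute constant.*

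*(b) We have $\varepsilon_\Lambda\to0$ as $\Lambda\to\infty$, and for all $A\in\mathcal A$,*
$$\big|h^2\langle\sigma_i^0,u_A\rangle-b\,\delta_{i3}\langle j_\theta,A\rangle\big|\le\varepsilon_\Lambda\Lambda^2\sup_t|\langle j_\theta^t,A\rangle|+o(1)\|\nabla A\|.$$

The electric moment of the mode turns out to be of order $h$, far below the error in (9). We therefore balance the two moments by a fixed point argument.

**Lemma 15.** *Let $\Lambda$ be large and $\eta$ small. For every sufficiently small $h$ there is a $\theta$ such that $mJ_*=p\rho_*$ and $|p\rho_*|\ge ch$.*

*Proof.* The field $A=\Phi_0*J_*$ lies in $\mathcal A$ and has $\|\nabla A\|=1$. From $\rho_*=L^{-1}R^*J_*$ and $p^*e_i=-\sigma_i^0$ we obtain
$$(p\rho_*)_i=-L^{-1}\langle R\sigma_i^0,A\rangle=L^{-1}\langle\sigma_i^0,u_A\rangle .$$
Choose $\Lambda$ with $C_0\varepsilon_\Lambda\le c_0/4$. For small $\eta$ and $h$, (8) and (9) give $\langle j_\theta,A\rangle\ge c_0/2$. Lemma 14(b) and $L\asymp h^{-3}$ now show that $|p\rho_*|\asymp h$ for all $|\theta|\le\theta_0$.

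For fixed $h$, the vectors $p\rho_*$ and $mJ_*$ depend continuously on $\theta$. Indeed, for $\theta'$ near $\theta$, the boundary of $D_{h,\theta'}$ is a normal graph over that of $D_{h,\theta}$. Its height function vanishes near the caps and tends to zero smoothly as $\theta'\to\theta$. The two tubes are thus related by diffeomorphisms of $\mathbb R^3$ that equal the identity outside a fixed ball and tend to it in $C^2$.

Pulling back functions and one-forms identifies the spaces $\mathcal A$ and the maps $A\mapsto u_A$, and changes all norms by factors tending to $1$. Under this identification, $R$ is continuous in the operator norm. Hence so is the eigenvector of the simple isolated eigenvalue, whose sign is fixed by (9).

By (8), (9) and $|p\rho_*|\le Ch$, the continuous map
$$\theta\mapsto\theta-\|j_\theta\|_{-1}\,(mJ_*-p\rho_*)\in\mathbb R^3$$
is bounded by $\theta_0/2+C_\Lambda\eta^{1/2}+o(1)\le\theta_0$ on the ball $|\theta|\le\theta_0$. By Brouwer's theorem it has a fixed point. ∎

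*Proof of Theorem 3(a).* Take the tube of Lemma 15 and consider wave numbers with $|1-k^2L^2|\le1/2$. Then $k\asymp h^3$. The vector $v=(0,\rho_*)\in X$ satisfies $Z_0v=(1-k^2L^2)v$. On $v^\perp$, the inverse of $Z_0$ has norm at most $2$.

By Lemma 7, the compressions of $Z$ and $\operatorname{Re}Z$ to $v^\perp$ have uniformly bounded inverses. The corresponding scalar Schur complements, $s(k)$ and $\tilde s(k)$, both equal $1-k^2L^2+O(k^2)$. The function $\tilde s$ is real and continuous, and it changes sign. Let $k=k_h$ be one of its zeros. Then
$$kL=1+O(k^2),\qquad|s|\le Ck^2 .$$

Since $Z$ is injective, $s\ne0$. Block inversion gives
$$Z^{-1}=s^{-1}(\,\cdot\,,v_2)_X\,v_1+O(1),\qquad v_1,v_2=v+O(k^2).$$
The current associated with $v$ is $kLJ_*$. By Lemmas 7 and 15, both $Gv_1$ and $Gv_2$ equal $\phi+O(k)$, where
$$\phi=(I+\mathcal C)Pp\rho_*,\qquad\mathcal P^-\phi=0,\qquad\|\phi\|\ge ch .$$
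Put $\epsilon=k/\|\phi\|\le Ch^2$ and $\mathcal G=s\,k^{-2}\|\phi\|^{-2}\mathcal F$. By Lemma 5,
$$\mathcal G=\|\phi\|^{-2}(\,\cdot\,,Gv_2)\,Gv_1+O(\epsilon^2)$$
in the Hilbert–Schmidt norm. Consequently
$$\|\mathcal G^{++}\|_{\rm HS}=1+O(\epsilon),\qquad\|\mathcal G^{\pm\mp}\|_{\rm HS}=O(\epsilon),\qquad\|\mathcal G^{--}\|_{\rm HS}=O(\epsilon^2),$$
and therefore
$$1-\mathcal J\le1-\mathcal J^2=2\,\frac{\|\mathcal G^{++}\|_{\rm HS}\|\mathcal G^{--}\|_{\rm HS}+\|\mathcal G^{+-}\|_{\rm HS}\|\mathcal G^{-+}\|_{\rm HS}}{\|\mathcal G\|^2_{\rm HS}}\le Ch^4 .$$

Since $\tilde s=0$, there is a $J\neq0$ with $(\operatorname{Re}Z)J=0$. Lemma 5 gives $ZJ=-\frac{ik^3}{16\pi^2}G^*GJ$. Hence $GJ\ne0$ and $\mathcal FGJ=\frac{16\pi^2i}kGJ$. In particular $k\|\mathcal F\|_{\rm HS}\ge16\pi^2$.

It remains to rescale. Multiplied by $k_h$, the radius, diameter and spine length of this tube are of orders $h^4$, $h^3$ and $h$. Given $k$ and $r$ with $kr$ small, choose an admissible $h\asymp(kr)^{1/4}$ such that $k_h\eta h\ge kr$. Dilating the tube by $k_h/k$ proves the assertion. ∎

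*Proof of Theorem 3(b).* Now take $\theta=\theta_0e_3$, so that $(mj_\theta)_3\ge\theta_0/2$. Let $A_l\in C_c^\infty$ equal $\frac12e_l\times x$ on $B_{4\Lambda}$. Then
$$(mRp^*)_{li}=\langle\sigma_i^0,u_{\Pi A_l}\rangle .$$
By Lemma 11, $\langle j_\theta^t,\Pi A_l\rangle$ differs from $(mj_\theta^t)_l$ by at most $C_\Lambda\eta$. Lemma 14 and (8) therefore give, with an absolute constant $C_1$,
$$h^2\operatorname{tr}(pp^*\,mRp^*)\ge\tfrac12\theta_0\,b\gamma-C_1\varepsilon_\Lambda\Lambda^5-C_\Lambda\eta-o(1).$$
The right-hand side is at least $2$ if $\Lambda$ is large and $\eta$ and $h$ are small.

Lemma 14(b) also gives $\|Rp^*\|\le C_\Lambda h^{-2}$ for small $h$. Since $X_0$ annihilates $\Pi A_l$, Lemma 11 gives $\|m_0\|\le C_\Lambda\eta$. By (4), for $kL\le1/2$,
$$h^2\big|\operatorname{tr}\big((\mathsf E+\mathsf M)\mathsf N\big)-\operatorname{tr}(pp^*\,mRp^*)\big|\le C_\Lambda(\eta^2+k^2L^2).$$
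This is at most $1$ if $\eta$ is small and $k\le ch^3$. For such $k$ and small $h$, Lemma 8 yields
$$\mathcal J\ge c\,kh^{-2}-Ck\ge\tfrac c2\,kh^{-2}.$$

Given $a$, $r$ and $k$, dilate by $t=a/(8\Lambda)$, with an admissible $h\asymp r/a$ chosen so that $t\eta h\ge r$. The hypotheses ensure that $h$ is small and that $tk\le ch^3$. The dilated tube has diameter at most $a$ and satisfies $\mathcal J\ge c\,tkh^{-2}\asymp ka^3r^{-2}$. ∎

## 6 Conclusions

For connected perfect conductors with a two-sided ball condition of radius $r\ll\lambda$, high em-chirality becomes possible at diameters of order $\lambda^{1/4}r^{3/4}$. Tubes of constant radius reach this order, so varying the radius or the topology can only improve constants. Circular helices miss it by a factor of order at least $(\lambda/r)^{1/4}$. In this regime, the free-form spines proposed in [2] are thus better than circular helices by an unbounded factor.

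The constants have not been optimized, and the results do not rank the particular designs computed in [2]. We do not claim that the deficit $O(kr)$ or the bound for helices is sharp. Conductors with ohmic losses are not covered.

## Appendix A. Screening and Electrostatics of the Folded Tubes

*Proof of Lemma 11.* Prolong $\Gamma$ by straight segments of length $h/4$ at both ends, and let $z(s)$ be its arclength parametrization. The following geometric constants are independent of $\eta$. The reach is at least a fixed multiple of $h$, and $|z''|\le C_\Lambda h^{-1}$, $|z'''|\le C_\Lambda h^{-2}$.

Let $U$ be the $2\eta h$-neighborhood of the original spine. For small $\eta$, the parameter $s(x)$ of the nearest point is smooth on $U$, with
$$\nabla s=\frac{z'(s)}{1-z''(s)\cdot(x-z(s))}.$$
Thus $|\nabla s|\le2$ and $|\nabla^2s|\le C_\Lambda/h$. On $U$ define
$$u(x)=\int_0^{s(x)}A(z)\cdot z'\,ds+A(z(s(x)))\cdot\big(x-z(s(x))\big).$$
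Then $\nabla u=A(z)+\big((A'(z)z')\cdot(x-z)\big)\nabla s$. Therefore
$$|\nabla u-A|\le C_\Lambda\eta h\|A\|_{C^2},\qquad|\nabla(\nabla u-A)|\le C_\Lambda\|A\|_{C^2}.$$
Take a cutoff $\zeta$ supported in $U$, equal to $1$ on $D$, with $|\nabla\zeta|\le2/(\eta h)$. The field $A+\zeta(\nabla u-A)$ belongs to $\mathcal A$. Since $|U|\le C_\Lambda\eta^2$, the first assertion follows.

For $A=\Phi_0*j_\theta$ we have $\|\hat j_\theta-j_\theta\|_{-1}=\|\nabla(A-\Pi A)\|$. The norms $\|A\|_{C^1}$ and $\|\nabla^2A\|_{L^2}$ are bounded by absolute constants. Mollify $A$ at scale $\kappa$ and apply the first assertion. This gives the bound $C_\Lambda(\kappa+\eta/\kappa)$, and we take $\kappa=\eta^{1/2}$. ∎

*Proof of Lemma 14.* Let $\Omega=K\cup Q$. Define $w_i^\Omega$, $\mu^\Omega$, $\sigma_i^\Omega$ and $\sigma_i^{0,\Omega}$ as in Section 3, with $\Omega$ in place of $D$.

Consider any sequence with $h\to0$ and $|\theta|\le\theta_0$. The functions $w_i$ are bounded in $\dot H^1$. Every point of $\Omega$ is within distance $Ch$ of a ball of radius $\eta h$ on which $w_i-x_i$ vanishes. Poincaré's inequality on balls of radius $Ch$ gives $\|w_i-x_i\|_{L^2(\Omega)}\le Ch$. The same holds for $w_0-1$.

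Any weak limit is harmonic outside $\overline\Omega$, except possibly on finitely many segments coming from the links. Segments have zero capacity and are removable. Hence $w_i\rightharpoonup w_i^\Omega$. By Lemma 6, the measures $\mu$ and $\sigma_i^0$ have bounded mass, so they converge weakly to $\mu^\Omega$ and $\sigma_i^{0,\Omega}$. More precisely,
$$|\sigma_i^0|\le28\Lambda\,\mu,\qquad\mu(\mathbb R^3)\le16\pi\Lambda.\tag{10}$$

The set $\Omega$ is symmetric in $x_3$. Thus $\sigma_1^{0,\Omega}$ and $\sigma_2^{0,\Omega}$ are even in $x_3$, while $\sigma_3^{0,\Omega}=\sigma_3^\Omega$ is odd. Since $(pp^*)_{il}=\int x_l\,d\sigma_i^0$, part (a) follows from (10), with
$$\gamma=\int x_3\,d\sigma_3^\Omega=\|\nabla w_3^\Omega\|^2\ge|Q|=8\Lambda^3 .$$

By the maximum principle, $x_3-w_3^\Omega\ge0$ in the upper half-space. As in Lemma 6, this function is subharmonic there, so $\sigma_3^\Omega\ge0$ for $x_3>0$. With $\beta(t)=\max(-1,\min(1,t))$, we obtain
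$$b:=\frac12\int\beta(x_3)\,d\sigma_3^\Omega\ge\frac\gamma{2\Lambda}\ge\Lambda^2,\qquad\frac12\int\big(1+\beta(x_3)\big)\,d\sigma_i^0=b\,\delta_{i3}+o(1).$$

Let $A$ and $g$ be as in Lemma 12. The function $h^2u_A-\frac12g(1)(1+\beta(x_3))$ is $O(h^{2/5})$ on $\overline D\cap\{|x_3|>2\}$. On the rest of $\overline D$, its modulus is at most $2\sup|g|+O(h^{2/5})$. By (10),
$$\big|h^2\langle\sigma_i^0,u_A\rangle-b\,\delta_{i3}\,g(1)\big|\le56\Lambda\,\mu(\{|x_3|\le2\})\,\sup|g|+o(1).$$

Put $S=\partial\Omega\cap\{|x_3|\le2\}$, and let $\operatorname{cap}$ denote the mass of the equilibrium measure. Weak convergence and $\Phi_0*\mu^\Omega\le1$ give
$$\limsup_{h\to0}\mu(\{|x_3|\le2\})\le\mu^\Omega(S)\le\operatorname{cap}S=\Lambda\operatorname{cap}(\Lambda^{-1}S).$$
The set $\Lambda^{-1}S$ lies within distance $3/\Lambda$ of the four edges of the square $[0,2]\times[-1,1]\times\{0\}$. These edges have zero capacity. Hence $\varepsilon_\Lambda=56\operatorname{cap}(\Lambda^{-1}S)$ tends to zero, which proves (b). ∎
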